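# Learning with Biased Complementary Labels without an Invertible Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies classification from complementary labels when the transition matrix $\mathbf Q$ is singular or unknown. Yu, Liu, Gong and Tao proved that a softmax network followed by the layer $\mathbf Q^\top$ recovers the optimal classifier, provided that the network can represent the class posterior and $\mathbf Q$ is known and invertible. We show that, for continuous features and generic networks, invertibility is unnecessary. We obtain three results. (1) For **every** transition matrix, every minimizer of their loss equals the true posterior, up to exchanging classes with identical rows. Distinct rows therefore identify the optimal classifier, even at rank two. (2) The complementary labels alone determine $\mathbf Q$ up to the order of its rows. They determine the order as well exactly when the off-diagonal zeros of $\mathbf Q$ form no directed cycle. (3) For a fixed ReLU architecture, the learned classifier converges at a polynomial rate. The rate is $O(\log n/n)$ when the linear pieces of the model have volume bounded below.

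## 1 Introduction

Annotators can often rule out a class more easily than they can name the correct one. The resulting complementary labels are biased, since some wrong classes come to mind more readily than others. The bias is described by the probabilities $Q_{ij}=P(\bar Y=j\mid Y=i)$, where $Y$ is the true label and $\bar Y$ is the complementary label.

Yu et al. [1] train a softmax network $\mathbf g$ so that $\mathbf Q^\top\mathbf g$ predicts $\bar Y$. Their main theorem (Theorem 1 of [1]) states that the risk minimizer yields the optimal classifier if $\mathbf Q$ is invertible. Simple biases violate this hypothesis. If one class is never named, $\mathbf Q$ has a zero column. If $c$ classes lie on a circle and annotators favor distant ones according to

$$Q_{ij}=\frac1c\Big(1-\cos\frac{2\pi(i-j)}c\Big),\tag{1}$$

then $\mathbf Q$ has rank three for every $c\ge3$. Yu et al. also report that a singular matrix causes no loss of accuracy on MNIST, a case their theorem does not cover.

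At a single observation, a singular matrix does destroy information. However, a network must fit all nearby observations with one formula, and a softmax is a ratio of exponential sums. We prove that such a ratio can generically be written in only one way. This allows us to replace invertibility by distinctness of the rows, keeping the loss and the conclusion of [1]. The price is two assumptions: the features have a density, and the true logits avoid finitely many exact coincidences. Nothing generic is assumed of the learned network, which may be deeper and wider than the true one.

The same argument identifies $\mathbf Q$. For the matrix (1), both $\mathbf Q$ and the optimal classifier are recovered without any true label. We also prove convergence rates in the true classification risk, whether $\mathbf Q$ is given or learned.

## 2 Related Work

**Learning with complementary labels.** Ishida et al. [2] introduced the uniform setting, and Yu et al. [1] the biased one. Mai et al. [3] design biased matrices to handle many classes. For singular matrices, Wang et al. [4] and Lin and Lin [5] show that distinct rows suffice when $Y$ is a deterministic function of $X$. Nueve et al. [6] prove related results for low-dimensional label embeddings under a low-noise condition. Our setting differs in two ways. (1) The true label is random, and no class needs to dominate the posterior. (2) The missing information is supplied by the form of the model, which also lets us treat a completely unknown $\mathbf Q$.

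**Learning with noisy labels.** Loss correction is usually justified by inverting the transition matrix [7, 8]. An unknown matrix can be identified from anchor points [1, 7], from sufficiently scattered posteriors [9], or from several labels per observation [10]. Trainable transition layers appear in [5, 11]. For two classes, Hausman et al. [12] observed that the nonlinearity of a parametric link identifies the noise rates. We carry this idea to deep multi-class models and singular matrices.

**Identifiability of softmax models.** The map $\mathbf Q^\top\mathbf g$ is a softmax-gated mixture with constant experts. The closest result we know is that of Tran et al. [13]. They prove uniqueness for linear gates when *both* representations have distinct experts and distinct differences of gate weights. Our condition on the true gate is stronger than theirs. In return, we allow deep gates and repeated experts, and we impose no such condition on the second representation, as a statement about all risk minimizers requires.

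Our tools are classical. They are Borel's theorem on exponentials [14, 15], the continuation of a network outside a countable set as in Fefferman [16], and Ritt's passage from exponential sums to polynomials [17].

## 3 Problem Setup

Let $X$ take values in a Borel set $\mathcal X\subset\mathbb R^d$, and let $Y,\bar Y\in[c]$ with $c\ge3$. A *transition matrix* is a row-stochastic $c\times c$ matrix with zero diagonal. We assume $P(\bar Y=j\mid X,Y=i)=Q_{ij}$ for a transition matrix $\mathbf Q$, and write $\mathbf Q_i$ for its $i$-th row. If $p_i(x)=P(Y=i\mid X=x)$, then $\bar Y$ has conditional law $\mathbf Q^\top\mathbf p(x)$.

The learner observes $n$ independent copies of $(X,\bar Y)$. The risk of a classifier is $R(f)=P(f(X)\ne Y)$, and the optimal classifier is $f^*=\arg\max_i p_i$.

## 4 Methodology

We first specify the models, and then recall the modified loss.

### 4.1 Softmax Networks

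A *network* is a finite sequence of real functions on $\mathcal X$, called units. Each unit is one of the following:

- a constant or a coordinate of $x$;
- the sum or the product of two earlier units;
- $\sigma(u)$, where $\sigma$ is meromorphic on $\mathbb C$ and real on $\mathbb R$, and the earlier unit $u$ avoids the poles of $\sigma$;
- a *switch*, equal to $u'$ where $u>0$ and to $u''$ elsewhere, for earlier units $u,u',u''$.

Any $c$ units form a logit map $\mathbf h$, with classifier $f_{\mathbf h}=\arg\max_i h_i$. The definition allows arbitrary depth and width. It covers ReLU, ELU, GELU, SiLU, sigmoid and tanh activations, convolutions, pooling, residual connections, attention, and batch normalization with fixed statistics. In particular, it covers the LeNet and ResNet models of [1].

### 4.2 Learning with Complementary Labels

Let $\mathcal H$ be any set of such logit maps. Let $\mathcal Q$ be a set of transition matrices containing $\mathbf Q$. For $(\mathbf Q',\mathbf h')\in\mathcal Q\times\mathcal H$, put $\mathbf g=\operatorname{softmax}(\mathbf h')$ and

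$$\bar R(\mathbf Q',\mathbf h')=\mathbb E\big[-\log(\mathbf Q'^\top\mathbf g(X))_{\bar Y}\big].$$

Its empirical version is $\bar R_n$. The choice $\mathcal Q=\{\mathbf Q\}$ is the method of [1], and a larger set makes the last layer trainable.

## 5 Identification of the Optimal Classifier

We now describe all minimizers of $\bar R$. For the cross-entropy loss, Assumption 1 of [1] says that the model contains the posterior. We retain it, and take the features to be continuous.

**Assumption 1.** $X$ has a density, and $\mathbf p=\operatorname{softmax}(\mathbf h)$ for some $\mathbf h\in\mathcal H$.

Then $\bar R(\mathbf Q',\mathbf h')-\bar R(\mathbf Q,\mathbf h)=\mathbb E\,\mathrm{KL}(\mathbf Q^\top\mathbf p\,\|\,\mathbf Q'^\top\mathbf g)$. The minimizers are therefore exactly the pairs satisfying

$$\mathbf Q'^\top\mathbf g(X)=\mathbf Q^\top\mathbf p(X)\quad\text{almost surely}.\tag{2}$$

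The same is true for the square loss. Our second assumption involves the finite set

$$\mathcal N=\Big\{\nu\in\mathbb Z^c\setminus\{0\}:\ \sum_i\nu_i=0,\ \|\nu\|_1\le2c\Big\}.$$

**Assumption 2 (Non-resonance).** For each $\nu\in\mathcal N$, the variable $\nu\cdot\mathbf h(X)=\sum_i\nu_i\log p_i(X)$ has no atom.

This assumption does not involve $\mathbf Q$. It implies that $f^*$ is almost surely unique.

**Theorem 1.** *Let $\mathbf Q$ be any transition matrix, and let Assumptions 1 and 2 hold. Let $(\mathbf Q',\mathbf h')$ be any minimizer of $\bar R$. Then for $P_X$-almost every $x$ there is a permutation $\pi$ of $[c]$ such that*

$$g_j(x)=p_{\pi(j)}(x)\quad\text{and}\quad\mathbf Q'_j=\mathbf Q_{\pi(j)}\qquad\text{for all }j\in[c].$$

*In particular, if $\mathcal Q=\{\mathbf Q\}$ and the rows of $\mathbf Q$ are distinct, then $\mathbf g=\mathbf p$ and $f_{\mathbf h'}=f^*$ almost surely.*

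Appendix A contains the proof. The condition on the rows is the weakest possible. Indeed, suppose that $\mathbf Q_i=\mathbf Q_j$ with $i\ne j$, and that $P(f^*(X)=i)>0$. Exchanging $h_i$ and $h_j$ preserves (2) and makes the classifier suboptimal.

**Examples of Non-resonant Networks.** Assumption 2 holds for almost every choice of the last layer.

**Lemma 1.** *Let $\mathbf h=\mathbf V\phi+\mathbf b$, where the feature vector $\phi(X)$ has no atom. Then Assumption 2 holds for Lebesgue-almost every $\mathbf V$ and every $\mathbf b$.*

Appendix B gives the short proof.

**Matrices with Small Null Spaces.** Assumption 2 can be traded against a condition on $\mathbf Q$. Let $k(\mathbf Q)$ be the least number of positive entries of a nonzero vector $\mathbf v$ with $\mathbf Q^\top\mathbf v=0$, and set $k(\mathbf Q)=\infty$ if $\mathbf Q$ is invertible. This count is familiar from sparse nonnegative recovery [18]. Let $s\ge1$ be the largest size of a set $J\subset[c]$ for which the vector $(h_i(X)-h_j(X))_{i,j\in J}$ has an atom.

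**Theorem 2.** *Let Assumption 1 hold, let $\mathcal Q=\{\mathbf Q\}$, and suppose that $2s<k(\mathbf Q)$. Then every minimizer of $\bar R$ has $\mathbf g=\mathbf p$ almost surely.*

The proof is in Appendix C. The case $k(\mathbf Q)=\infty$ recovers the theorem of [1] for these models.

## 6 Convergence Analysis

The estimation bound of [1] controls the complementary risk. We now convert such control into a bound on the true risk of ReLU networks.

In this section, $\mathcal X=[0,1]^d$ and the density of $X$ lies between two positive constants. We subtract the last logit from all logits, so that it is zero. We assume that each map in $\mathcal H$ is continuous and agrees at every point with one of finitely many affine maps, whose coefficients are bounded by a common constant $B$. A *piece* of $\mathbf h'$ is an affine map that agrees with $\mathbf h'$ on a set of positive volume. The *volume of the piece* is the volume of the set where they agree. A fixed ReLU architecture with bounded weights has this form, with a bounded number of pieces.

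**Assumption 3.** $\mathcal Q$ is compact, and the identity is the only permutation $\pi$ for which the matrix with rows $\mathbf Q_{\pi(1)},\dots,\mathbf Q_{\pi(c)}$ belongs to $\mathcal Q$.

This implies that the rows of $\mathbf Q$ are distinct, and for $\mathcal Q=\{\mathbf Q\}$ it says nothing more. Define

$$\Delta=\mathbb E\big\|\mathbf Q'^\top\mathbf g(X)-\mathbf Q^\top\mathbf p(X)\big\|_1 .$$

Pinsker's inequality gives $\Delta^2\le2\big(\bar R(\mathbf Q',\mathbf h')-\bar R(\mathbf Q,\mathbf h)\big)$.

**Theorem 3.** *Under Assumptions 1–3, there is a constant $C$, depending only on the distribution, $\mathcal Q$ and $B$, such that every $(\mathbf Q',\mathbf h')\in\mathcal Q\times\mathcal H$ satisfies the following.*

*(a) If $\mathbf h'$ has at most $M$ pieces, then*

$$R(f_{\mathbf h'})-R(f^*)\le CM\Delta^{1/c^2}\qquad\text{and}\qquad\|\mathbf Q'-\mathbf Q\|\le CM^{c^2}\Delta .$$

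*(b) If every piece of $\mathbf h'$ has volume at least $\tau$, then*

$$R(f_{\mathbf h'})-R(f^*)\le C\tau^{-2c^2}\Delta^2 .$$

Appendix D proves the theorem. A standard likelihood bound, recalled in Appendix E, then yields the rates.

**Corollary 1.** *Suppose also that $\mathcal Q\times\mathcal H$ is parametrized by a bounded subset of $\mathbb R^D$, and that $(\mathbf Q',\mathbf h'(x))$ is Lipschitz in the parameter, uniformly in $x$. For $n\ge2$, put $\epsilon_n=(D\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, every minimizer of $\bar R_n$ satisfies*

$$R(f_{\mathbf h'})-R(f^*)\le\begin{cases}C'M\,\epsilon_n^{1/(2c^2)}&\text{in case (a)},\\ C'\tau^{-2c^2}\epsilon_n&\text{in case (b)},\end{cases}$$

*and $\|\mathbf Q'-\mathbf Q\|\le C'M^{c^2}\sqrt{\epsilon_n}$ in case (a). The constant $C'$ depends also on the Lipschitz constant and on the diameter of the parameter set.*

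**Remark.** Multinomial logistic regression has $\tau=1$, so its rate is $O(\log n/n)$ at any rank. For a deep architecture, (b) applies once we discard the parameters that produce a piece of volume below $\tau$. The choice $\tau=1/\log n$ retains the true network for all large $n$, and gives the rate $1/n$ up to logarithmic factors. The constants come from compactness and may be large. We do not claim that the exponent in (a) is optimal.

## 7 Estimating $\mathbf Q$

Yu et al. estimate $\mathbf Q$ from correctly labeled anchor points. By Theorem 1, it can instead be trained together with the network. Only the names of the classes remain to be fixed, and the zero diagonal often fixes them. Define the *zero graph* of $\mathbf Q$ on $[c]$ by drawing an edge $i\to j$ whenever $i\ne j$ and $Q_{ij}=0$.

**Corollary 2.** *Let $\mathcal Q$ be the set of all transition matrices, and let Assumptions 1 and 2 hold. If the zero graph has no directed cycle, then every minimizer of $\bar R$ has $\mathbf Q'=\mathbf Q$ and $\mathbf g=\mathbf p$ almost surely, and Assumption 3 holds. If it has a directed cycle, then a nontrivial relabeling of the classes also satisfies (2).*

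*Proof.* The matrix with rows $\mathbf Q_{\pi(j)}$ has zero diagonal if and only if $Q_{\pi(j),j}=0$ for all $j$. A nontrivial cycle of such a permutation gives a directed cycle of the graph. Conversely, a directed cycle defines such a permutation, with the other classes fixed. Now apply Theorem 1. ∎

If all off-diagonal entries are positive, the graph has no edges. This covers the matrix (1) and the "uniform" and "without0" settings of [1].

## 8 Discussions

We close with two singular examples and with the limits of our assumptions.

**The singular matrix of Yu et al.** For the singular $10\times10$ matrix printed in [1], elimination shows that the null space of $\mathbf Q^\top$ is one-dimensional. To two decimals, it is spanned by

$$(0.22,\,-0.88,\,0.90,\,-1.09,\,-0.54,\,1,\,0.39,\,0,\,0,\,0).$$

Thus $k(\mathbf Q)=3$, and Theorem 2 applies whenever no difference $h_i(X)-h_j(X)$, $i\ne j$, has an atom.

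**Unused labels.** It is suggested in [1] that every class must occur as a complementary label. Under our assumptions this is unnecessary. The rows

$$\mathbf Q_i=\frac{i-1}{c-1}\,\mathbf e_1+\frac{c-i}{c-1}\,\mathbf e_c\tag{3}$$

are distinct. For this known matrix, the two labels "not 1" and "not $c$" identify all $c$ classes.

**Assumption 2 cannot be dropped from Theorem 1.** Take (3) with $c=4$. Let $X$ be uniform on $(\log\frac23,0)$, write $t=e^x$, and set

$$\mathbf p\propto(1,\,3t,\,3t^2,\,t^3),\qquad\mathbf g\propto(2,\,3t^2,\,3t,\,2t^3).$$

Both have affine logits, and both give $P(\bar Y=1\mid x)=t/(1+t)$. Yet $\mathbf p$ always selects class 2, while $\mathbf g$ always selects class 3. Here $h_1-2h_2+h_3$ is constant.

**The model must be restricted.** Suppose that $\mathbf Q^\top\mathbf v=0$ and $\|\mathbf v\|_\infty=1$. Then $\mathbf g=\mathbf p+\mathbf v\prod_ip_i$ is a positive probability vector that satisfies (2) with $\mathbf Q'=\mathbf Q$. Its logits can be computed if logarithmic units are allowed, so such units must be excluded. Our definition also leaves out softplus and layer normalization. Like the theorem of [1], our results concern global minimizers in a well-specified model.

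## 9 Conclusion

For generic softmax networks on continuous features, the loss of Yu et al. identifies the optimal classifier as soon as different classes produce different distributions of complementary labels. No condition on the rank is needed. The transition matrix can be learned from the same data, and for ReLU networks both the classifier and the matrix converge at polynomial rates.

## Appendix A: Proof of Theorem 1

We need three lemmas. The first is a version of Borel's theorem [14, 15]. We include the classical Wronskian argument, since our functions are not entire.

**Lemma A.1.** *Let $S\subset\mathbb C$ be closed and countable. Let finitely many functions $\varphi_k$ be holomorphic on $\mathbb C\setminus S$, no two of them differing by a constant. Then the functions $e^{\varphi_k}$ are linearly independent over $\mathbb C$.*

*Proof.* The set $\mathbb C\setminus S$ is open, dense and connected. Suppose that there is a nontrivial relation, and take a shortest one. After absorbing its coefficients into the exponents, it reads $\sum_{k=0}^me^{\varphi_k}=0$, where $m\ge1$ and any $m$ of the terms are independent. Subtracting the mean of the exponents from each of them, we may assume $\sum_k\varphi_k=0$.

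Let $S_0\subset S\cup\{\infty\}$ be the set of points of the Riemann sphere to which some $\varphi_k$ does not extend holomorphically. If $S_0$ is empty, then all $\varphi_k$ are constant, a contradiction. Otherwise $S_0$ is compact and countable, so it has an isolated point. A Möbius change of variable moves this point to $\infty$. For some $r_0\ge1$ we then have

$$\varphi_k(z)=\sum_{l\in\mathbb Z}\alpha_{kl}z^l\qquad(|z|\ge r_0),$$

with $\alpha_{kl}\ne0$ for some $k$ and some $l\ge1$. The function $T(r)=\max_{k,\,l\ge1}|\alpha_{kl}|r^l$ is finite and nondecreasing, and it grows at least linearly. Below, $r$ is large, $C$ does not depend on $r$, and $\langle\cdot\rangle_r$ is the mean over $|z|=r$.

Put $u=\max_k\operatorname{Re}\varphi_k$. Since the real parts sum to zero, $|\operatorname{Re}\varphi_k|\le mu$. The $l$-th Fourier coefficient of $\operatorname{Re}\varphi_k$ on the circle is $(\alpha_{kl}r^l+\overline{\alpha_{k,-l}}\,r^{-l})/2$. Cauchy's estimate bounds $|\alpha_{k,-l}|r^{-l}$ uniformly in $l\ge1$ and $r\ge r_0$. Hence

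$$T(r)\le2m\langle u\rangle_r+C.\tag{A.1}$$

Let $W\not\equiv0$ be the Wronskian of $e^{\varphi_1},\dots,e^{\varphi_m}$ in the new variable. By the relation, omitting $e^{\varphi_k}$ instead of $e^{\varphi_0}$ changes at most the sign of the Wronskian. Factoring out the exponentials gives $W=\pm D_ke^{-\varphi_k}$, where $D_k$ is a fixed polynomial in the derivatives of orders $1,\dots,m-1$ of the exponents. Thus $u=\max_k\log|D_k|-\log|W|$ off the zeros of $W$. The mean $\langle\log|W|\rangle_r$ is convex in $\log r$, so it is at least $-C\log r$. Therefore

$$\langle u\rangle_r\le\log^+\max_{k,\,|z|=r}|D_k(z)|+C\log r.\tag{A.2}$$

Let $r'=r+1/T(r)$. On $|z|=r$, each of these derivatives is bounded by

$$C+T(r')\sum_{l\ge1}l^m(r/r')^l\le C+m!\,T(r')\,(1+rT(r))^{m+1}.$$

Since $r\le CT(r)\le CT(r')$, (A.1) and (A.2) give $T(r)\le C\log T(r')$. Hence $T(r')\ge2T(r)$ for all large $r$. Iterating $r\mapsto r'$ from a large starting point produces a bounded sequence on which $T$ is unbounded. This is impossible. ∎

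The second lemma turns (2) into an algebraic identity.

**Lemma A.2.** *Let Assumption 1 and (2) hold. For $P_X$-almost every $x_0$, there are a finite-dimensional real vector space $\Gamma$ and elements $\lambda_i,\mu_j\in\Gamma$, $i,j\in[c]$, with the following properties.*

*(i) With $a_i=e^{h_i(x_0)}$ and $b_j=e^{h'_j(x_0)}$,*

$$\sum_{(i,j):\ \lambda_i+\mu_j=\kappa}a_ib_j(\mathbf Q_i-\mathbf Q'_j)=0\qquad\text{for every }\kappa\in\Gamma.\tag{A.3}$$

*(ii) On an event of positive probability, $\nu\cdot\mathbf h(X)=\nu\cdot\mathbf h(x_0)$ for all $\nu\in\mathcal N$ with $\sum_i\nu_i\lambda_i=0$.*

*Proof.* Partition the set where (2) holds according to the positions of all switches in the two networks. There are finitely many parts. Almost every $x_0$ lies in a part $E$ such that $P_X(E\cap U)>0$ for every ball $U$ centered at $x_0$. Fix such a point.

Freezing the switches gives formulas $\mathbf H,\mathbf H'$ that agree with $\mathbf h,\mathbf h'$ on $E$. On a small ball $U$ they meet no pole, so they are real analytic there. Clearing denominators in (2) gives

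$$\sum_{i,j}(\mathbf Q_i-\mathbf Q'_j)\,e^{H_i+H'_j}=0\tag{A.4}$$

on $E\cap U$, which has positive volume. The zero set of a nonzero analytic function on $U$ has volume zero, so (A.4) holds on all of $U$. By the same fact, we can choose $x_1\in U$ such that $\nu\cdot\mathbf H(x_1)\ne\nu\cdot\mathbf H(x_0)$ for each $\nu\in\mathcal N$ with $\nu\cdot\mathbf H$ nonconstant on $U$. For $t\in[0,1]$, put $x_t=x_0+t(x_1-x_0)$ and

$$\lambda_i(t)=H_i(x_t)-H_i(x_0),\qquad\mu_j(t)=H'_j(x_t)-H'_j(x_0).$$

These functions extend holomorphically to $\mathbb C\setminus S$, for a closed countable set $S$ disjoint from $[0,1]$. This follows by induction on the units. Sums and products preserve the property. For $\sigma(u)$ with $u$ nonconstant, we add to $S$ the preimage under $u$ of the poles of $\sigma$, which is countable and relatively closed in $\mathbb C\setminus S$. If $u$ is constant, so is $\sigma(u)$.

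Let $\Gamma$ be the real span of the $\lambda_i$ and $\mu_j$. Its elements vanish at $0$, so distinct elements never differ by a constant. The restriction of (A.4) to the segment extends to $\mathbb C\setminus S$, and Lemma A.1 gives (i). If $\nu\in\mathcal N$ and $\sum_i\nu_i\lambda_i=0$, the choice of $x_1$ forces $\nu\cdot\mathbf H$ to be constant on $U$. So (ii) holds on the event $X\in E\cap U$. ∎

The third lemma describes the shortest multiples of a linear form.

**Lemma A.3.** *Let $A=\sum_{i=1}^ra_iz_i$ with all $a_i\ne0$, and let $G$ be a nonzero Laurent polynomial in $z_1,\dots,z_r$. Then $AG$ has at least $r$ terms. If $r\ge3$ and $AG$ has exactly $r$ terms, then $G$ has only one term.*

*Proof.* Multiplying by a monomial, we may assume that $G$ is a polynomial divisible by no variable. Let $d_i$ be its degree in $z_i$. The terms of $AG$ of degree $d_i+1$ in $z_i$ are $a_iz_i$ times the terms of $G$ of degree $d_i$ in $z_i$. Such terms exist, and they have degree at most $d_j$ in $z_j$ for $j\ne i$. These $r$ families are therefore nonempty and disjoint, which proves the first claim.

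Suppose that there are exactly $r$ terms $T_1,\dots,T_r$, with $T_i$ in the $i$-th family. Setting $z_i=0$ leaves $G$ nonzero. By the first claim in $r-1$ variables, at least $r-1$ terms of $AG$ are free of $z_i$. So only $T_i$ contains $z_i$, and

$$AG=\sum_i\beta_iz_i^{d_i+1},\qquad\beta_i\ne0.$$

The right side must vanish under the substitution $z_i=-a_i^{-1}\sum_{j\ne i}a_jz_j$. If $d_i\ge1$ and $r\ge3$, its $i$-th term produces a monomial in two different variables, which no other term can cancel. Hence every $d_i$ is zero. ∎

We can now prove Theorem 1.

*Proof.* Fix $x_0$ as in Lemma A.2. By (ii) and Assumption 2, the map $L(\nu)=\sum_i\nu_i\lambda_i$ has no zero in $\mathcal N$.

Join $j,k\in[c]$ by an edge if $\lambda_i+\mu_j=\lambda_l+\mu_k$ for some $i,l$. Let $J$ be a connected component. For each $\kappa$, all indices $j$ occurring in (A.3) lie in one component. Thus (A.3) remains true with $j$ restricted to $J$.

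Choose a spanning tree of $J$ with root $j_0$. Following its edges, we obtain vectors $m_j\in\mathbb Z^c$ with $m_{j_0}=0$ and $\mu_j=\mu_{j_0}+L(m_j)$, such that neighbors in the tree differ by a vector of the form $\mathbf e_l-\mathbf e_i$. For $j,k\in J$ and $i,l\in[c]$, the vector $\mathbf e_i+m_j-\mathbf e_l-m_k$ has coordinate sum zero and $\ell_1$ norm at most $2(c-1)+2=2c$. It is therefore zero or in $\mathcal N$. Consequently,

$$\lambda_i+\mu_j=\lambda_l+\mu_k\iff\mathbf e_i+m_j=\mathbf e_l+m_k .$$

Define Laurent polynomials in $z_1,\dots,z_c$, two of them with vector coefficients:

$$A=\sum_ia_iz_i,\quad\mathbf N=\sum_ia_i\mathbf Q_iz_i,\quad A'=\sum_{j\in J}b_jz^{m_j},\quad\mathbf N'=\sum_{j\in J}b_j\mathbf Q'_jz^{m_j}.$$

By the equivalence above, (A.3) says that $\mathbf NA'=\mathbf N'A$.

The rows of $\mathbf Q$ are not all equal, since otherwise the zero diagonal would force $\mathbf Q=0$. So some coordinate of $\mathbf N$ is a linear form that is not a scalar multiple of $A$. The form $A$ is prime in the ring of Laurent polynomials and does not divide this coordinate. Hence $A'=AG$ for some $G$, and then $\mathbf N'=\mathbf NG$.

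Since the $b_j$ are positive, $A'$ is nonzero, and it has at most $c$ terms. Lemma A.3 gives $G=\beta z^m$. Then $A'$ has exactly $c$ terms, so $J=[c]$ and the $m_j$ are distinct. Comparing coefficients yields a permutation $\pi$ with

$$m_j=m+\mathbf e_{\pi(j)},\qquad b_j=\beta a_{\pi(j)},\qquad\mathbf Q'_j=\mathbf Q_{\pi(j)}.$$

Normalizing gives $g_j(x_0)=p_{\pi(j)}(x_0)$. If $\mathbf Q'=\mathbf Q$ has distinct rows, then $\pi$ is the identity. ∎

## Appendix B: Proof of Lemma 1

*Proof.* Let $X'$ be an independent copy of $X$. Then $\mathbf w=\phi(X)-\phi(X')$ is almost surely nonzero. Fix $\nu\in\mathcal N$. For each $\mathbf w\ne0$, the matrices $\mathbf V$ with $\nu^\top\mathbf V\mathbf w=0$ form a hyperplane. By Fubini's theorem, for almost every $\mathbf V$ we have $P(\nu\cdot\mathbf h(X)=\nu\cdot\mathbf h(X'))=0$, whatever $\mathbf b$ is. This excludes atoms. The lemma follows because $\mathcal N$ is finite. ∎

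## Appendix C: Proof of Theorem 2

*Proof.* Fix $x_0$ as in Lemma A.2. By (ii) with $\nu=\mathbf e_i-\mathbf e_j$, at most $s$ of the $\lambda_i$ share any one value. Order $\Gamma$ lexicographically in some basis. Identity (A.3) is preserved if we translate all $\lambda_i$ together, or all $\mu_j$ together. So we may assume $\min_i\lambda_i=\min_j\mu_j=0$.

For $\gamma\in\Gamma$, define nonnegative vectors by $a_i^\gamma=a_i1(\lambda_i=\gamma)$ and $b_j^\gamma=b_j1(\mu_j=\gamma)$. Write $|\cdot|$ for the sum of the entries. After rescaling $\mathbf a$ and $\mathbf b$, we have $|\mathbf a^0|=|\mathbf b^0|=1$. Then (A.3) reads

$$\mathbf Q^\top\sum_{\gamma+\gamma'=\kappa}\big(|\mathbf b^{\gamma'}|\,\mathbf a^\gamma-|\mathbf a^\gamma|\,\mathbf b^{\gamma'}\big)=0.$$

For $\kappa=0$, the sum is $\mathbf a^0-\mathbf b^0$. It has at most $s<k(\mathbf Q)$ positive entries, so it is zero.

Suppose that $\kappa>0$ is the least element with $\mathbf a^\kappa\ne\mathbf b^\kappa$. The terms with $0<\gamma,\gamma'<\kappa$ sum to zero, because exchanging $\gamma$ and $\gamma'$ reverses their sign. What remains is

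$$\mathbf v=\mathbf a^\kappa-\mathbf b^\kappa+\big(|\mathbf b^\kappa|-|\mathbf a^\kappa|\big)\mathbf a^0 .$$

This vector has at most $2s<k(\mathbf Q)$ positive entries, so $\mathbf v=0$. Both $\mathbf a^\kappa$ and $\mathbf b^\kappa$ vanish on the support of $\mathbf a^0=\mathbf b^0$. Hence $\mathbf a^\kappa=\mathbf b^\kappa$, a contradiction. Thus $\mathbf a=\mathbf b$ and $\mathbf g(x_0)=\mathbf p(x_0)$. ∎

## Appendix D: Proof of Theorem 3

We use the Turán–Nazarov inequality [19]. There is an absolute constant $C_0\ge1$ with the following property. If $u(t)=\sum_{k=1}^N\beta_ke^{\omega_kt}$, $I$ is a bounded interval, and $E\subset I$ has positive measure, then

$$\sup_I|u|\le e^{|I|\max_k|\operatorname{Re}\omega_k|}\Big(\frac{C_0|I|}{|E|}\Big)^{N-1}\sup_E|u|.\tag{D.1}$$

Let $\Theta$ be the compact set of pairs $\theta=(\mathbf Q',\boldsymbol\ell')$, where $\mathbf Q'\in\mathcal Q$ and $\boldsymbol\ell'$ is affine, with last coordinate zero and coefficients bounded by $B$. Put $\mathbf F_\theta=\mathbf Q'^\top\operatorname{softmax}(\boldsymbol\ell')$. Throughout, $C$ denotes a constant as in the theorem, and may change from line to line.

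**Lemma D.1.** *Let $\boldsymbol\ell$ be a piece of $\mathbf h$, and let $\theta_0=(\mathbf Q,\boldsymbol\ell)$. For every $\theta\in\Theta$ and every Borel set $E\subset\mathcal X$,*

$$\operatorname{vol}(E)^{c^2}\,\|\theta-\theta_0\|\le C\int_E\|\mathbf F_\theta-\mathbf F_{\theta_0}\|_1\,dx .$$

*Proof.* By Assumption 2, the affine function $\nu\cdot\boldsymbol\ell$ is nonconstant for each $\nu\in\mathcal N$. So Theorem 1 applies to $\boldsymbol\ell$ with uniform $X$. Together with Assumption 3, it shows that $\mathbf F_\theta=\mathbf F_{\theta_0}$ on $\mathcal X$ only for $\theta=\theta_0$.

Write $\mathbf w=\operatorname{softmax}(\boldsymbol\ell)$. Consider a direction $(\mathbf Z,\boldsymbol\xi)$, where $\mathbf Z$ is a matrix and $\boldsymbol\xi$ is affine with $\xi_c=0$. The derivative of $\mathbf F_\theta$ at $\theta_0$ in this direction is

$$\sum_iw_i^2\,\mathbf Z_i+\sum_{i<j}w_iw_j\big[\mathbf Z_i+\mathbf Z_j+(\xi_i-\xi_j)(\mathbf Q_i-\mathbf Q_j)\big].$$

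The functions $\ell_i+\ell_j$, $i\le j$, have distinct gradients, so their exponentials are linearly independent over the polynomials. If the derivative vanishes on $\mathcal X$, the first sum therefore gives $\mathbf Z=0$. Since the rows of $\mathbf Q$ are distinct, the second sum then gives $\boldsymbol\xi=0$.

The derivative is thus injective. Taylor's formula near $\theta_0$, and compactness away from $\theta_0$, give

$$\|\theta-\theta_0\|\le C\max_{x\in\mathcal X}\|\mathbf F_\theta(x)-\mathbf F_{\theta_0}(x)\|_\infty.\tag{D.2}$$

Choose a point $x_0$ and a coordinate attaining this maximum. We may assume $v=\operatorname{vol}(E)>0$. By Markov's inequality, $\|\mathbf F_\theta-\mathbf F_{\theta_0}\|_1$ is at most twice its mean over $E$ on a subset $E'$ of volume at least $v/2$. Polar coordinates at $x_0$ show that some ray from $x_0$ meets $E'$ in length at least $v/C$.

On the part of this ray inside $\mathcal X$, the chosen coordinate of $\mathbf F_\theta-\mathbf F_{\theta_0}$ is a ratio. Its numerator is a sum of at most $c^2$ exponentials with bounded real frequencies. Its denominator lies between two positive constants. By (D.1), the maximum in (D.2) is at most

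$$Cv^{-(c^2-1)}\cdot\frac2v\int_E\|\mathbf F_\theta-\mathbf F_{\theta_0}\|_1\,dx.\qquad∎$$

We now prove Theorem 3. Let $\boldsymbol\ell^1,\dots,\boldsymbol\ell^m$ be the pieces of $\mathbf h$. By continuity, a map in $\mathcal H$ agrees with one of its pieces at every point, and it is $C$-Lipschitz.

*Proof of (a).* The cube is covered by at most $Mm$ closed sets, on each of which $\mathbf h'$ and $\mathbf h$ both equal a single piece. Let $E$ be one of these sets, with volume $v>0$. The density is bounded below, so Lemma D.1 bounds the distance between the corresponding parameters by $C\Delta v^{-c^2}$. Therefore

$$\int_E\|\mathbf g-\mathbf p\|_1\,dx\le v\min\{2,\,C\Delta v^{-c^2}\}\le C\Delta^{1/c^2}.$$

The first bound follows by summing over the sets and using $R(f_{\mathbf h'})-R(f^*)\le\mathbb E\|\mathbf g-\mathbf p\|_1$. One of the sets has $v\ge1/(Mm)$, which gives the bound on $\mathbf Q'$. ∎

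*Proof of (b).* For each $k<l$, choose a coordinate $s_{kl}$ of $\boldsymbol\ell^k-\boldsymbol\ell^l$ that is not identically zero. The zero sets of these affine functions cut the open cube into finitely many open convex cells $O$. On a cell, the values $\boldsymbol\ell^k(x)$ are pairwise different. By continuity, $\mathbf h$ equals a single piece $\boldsymbol\ell^{k(O)}$ there.

Fix a closed ball $U_O$ in each cell, and fix $s_0>0$ such that all $|s_{kl}|\ge s_0$ on these balls. Put $v_0=\min\{1/m,\ \min_O\operatorname{vol}(U_O)\}$. By Lemma D.1, there is a constant $C_1$ such that every $\eta>C_1\tau^{-c^2}\Delta$ has the following property:

(∗) If $\mathbf h'$ equals a piece $\boldsymbol\ell'$ and $\mathbf h$ equals $\boldsymbol\ell^k$ on a common set of volume at least $v_0\tau$, then $\|\boldsymbol\ell'-\boldsymbol\ell^k\|_\infty\le\eta$ throughout $\mathcal X$.

We claim that $\|\mathbf h'-\mathbf h\|_\infty\le C\eta$ on $\mathcal X$. Since the logits are bounded, we may assume $3\eta\le s_0$.

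Each piece of $\mathbf h'$ overlaps some piece of $\mathbf h$ in volume at least $\tau/m$. By (∗), the closed sets

$$K_k=\{x\in\mathcal X:\ \|\mathbf h'(x)-\boldsymbol\ell^k(x)\|_\infty\le\eta\}$$

therefore cover $\mathcal X$. They are pairwise disjoint on the convex set

$$O_\eta=\{x\in O:\ |s_{kl}(x)|>2\eta\ \text{for all }k<l\}\supset U_O .$$

By connectedness, $O_\eta$ lies in just one of them. The map $\mathbf h'$ has at most $1/\tau$ pieces, so one of its pieces occupies volume at least $v_0\tau$ in $U_O$. By (∗), $U_O$ meets $K_{k(O)}$. Hence $O_\eta\subset K_{k(O)}$, that is, $\|\mathbf h'-\mathbf h\|_\infty\le\eta$ on $O_\eta$.

Any point in the closure of $O$ enters $O_\eta$ when it is moved a fraction $3\eta/s_0$ of the way to the center of $U_O$. The Lipschitz bound now proves the claim.

Finally, suppose that $f_{\mathbf h'}(x)=i\ne j=f^*(x)$. The claim gives $0\le h_j(x)-h_i(x)\le C\eta$, and so $p_j(x)-p_i(x)\le C\eta$. On each piece, $h_j-h_i$ is a nonconstant affine function. The density is bounded above, so this event has probability at most $C\eta$. Hence $R(f_{\mathbf h'})-R(f^*)\le C\eta^2$. Let $\eta$ decrease to $C_1\tau^{-c^2}\Delta$. ∎

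## Appendix E: Proof of Corollary 1

*Proof.* We use the usual bracketing argument for likelihoods [20]. Put $\mathbf q=\mathbf Q^\top\mathbf p$. For nonnegative $\mathbf u$, define $\rho(\mathbf u)=\mathbb E\sum_j\sqrt{u_j(X)q_j(X)}$.

A net of the parameter set gives $N\le(C'n^2)^D$ functions $\mathbf u$ such that each $\mathbf q'=\mathbf Q'^\top\mathbf g$ in the model satisfies $\mathbf q'\le\mathbf u\le\mathbf q'+n^{-2}$, entrywise, for one of them. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these functions satisfy

$$\prod_{t=1}^n\sqrt{\frac{u_{\bar Y_t}(X_t)}{q_{\bar Y_t}(X_t)}}\le\frac N\delta\,\rho(\mathbf u)^n .$$

For the function $\mathbf u$ attached to an empirical minimizer $\mathbf q'$, the left side is at least one. Hence $1-\rho(\mathbf u)\le-\log\rho(\mathbf u)\le\log(N/\delta)/n$. Moreover, $\rho(\mathbf u)\le\rho(\mathbf q')+\sqrt c/n$. The Cauchy–Schwarz inequality now gives

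$$\Delta^2\le8\big(1-\rho(\mathbf q')\big)\le\frac{8\big(\log(N/\delta)+\sqrt c\big)}n\le C'\epsilon_n .$$

Substituting this into Theorem 3 proves the corollary. ∎
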